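# Optimal oracle inequalities for learning from stationary processes under a Bernstein-type inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies regularized empirical risk minimization when the observations form a stationary process that is only known to satisfy a Bernstein-type inequality for single functions, with an effective number of observations $n_{\rm eff}$. We identify the complexity measure that belongs to this assumption and prove an oracle inequality with leading constant arbitrarily close to one. A converse shows that, for every function class and every distribution on a finite sample space, this measure is optimal up to universal constants. We bound it by a randomized bracketing entropy, which is controlled by covering numbers, by bracketing numbers and, for kernel classes, by eigenvalues alone. Support vector machines (SVMs) with clippable Lipschitz losses therefore attain the i.i.d. learning rates with $n$ replaced by $n_{\rm eff}$. For the least squares loss, eigenvalues of order $i^{-1/p}$ and approximation exponent $\beta$, the expected excess risk is $O(n_{\rm eff}^{-\beta/(\beta+p)})$. This closes the gap left by Hang, Feng, Steinwart and Suykens. In contrast, we show that VC and Rademacher bounds fail under the same assumption on the process.

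## 1 Introduction and Motivation

Fast learning rates rest on concentration inequalities that are sensitive to the variance. For dependent observations, such Bernstein-type inequalities are available for geometrically $\alpha$-mixing processes [14, 15], $\phi$-mixing processes [17] and $\mathcal C$-mixing processes [10]. Building on [20], Hang, Feng, Steinwart and Suykens [9] brought them into a common form. From that form they derived one oracle inequality for regularized empirical risk minimization (ERM).

Their inequality discretizes the hypothesis set once, in the supremum norm. For least squares SVMs (LS-SVMs) with a generic kernel it gives the exponent $\min\{\beta,\beta/(\beta+p\beta+p)\}$. The optimal i.i.d. exponent is $\beta/(\beta+p)$, and the i.i.d. theory measures capacity by eigenvalues only [22]. In [9] the gap is attributed to the lack of Talagrand's inequality and of localized Rademacher averages.

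Later work obtains sharp rates by using more structure. The operator methods of [4, 23] are tied to the least squares loss and to targets in the reproducing kernel Hilbert space (RKHS). The bounds of [25] concern the least squares loss, $\beta$-mixing data and weakly sub-Gaussian classes. Those of [7] require $\beta$-mixing and bracketing entropy. Under the assumption of [9] itself, [11] proves rates for neural networks that are optimal up to logarithms. To our knowledge, it has remained open which uniform bounds this assumption implies, and whether the i.i.d. theory of SVMs is among them.

Our first contribution answers the former question. We introduce a complexity $\mathfrak C$, derive a Talagrand-type inequality for it from the scalar Bernstein inequality, and obtain an oracle inequality (Theorem 1). Up to constants it contains the one in [9], and it replaces the factors $2$ and $4$ in front of the oracle terms by $1+\eta$. Theorem 2 shows that $\mathfrak C$ is attained, up to a universal factor, by a process satisfying the assumption.

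Our second contribution is an entropy bound for $\mathfrak C$ in which a bracket has to contain the function only with probability $1/2$ at each point. For kernel classes this entropy is bounded by a log-determinant, and it can be polynomially smaller than the classical bracketing entropy. This yields the i.i.d. rates for SVMs, without logarithmic factors, from eigenvalue decay alone.

Several ingredients are borrowed. The change of measure is the PAC-Bayesian one [5]. It was combined with chaining in [2] and with Gaussian perturbations in [12], and the resulting log-determinant is familiar from [18]. Truncation along a chain goes back to bracketing theory [16], and writing a chain as a convex combination to [24]. The comparison of empirical and true risks follows [3], and the treatment of clipping follows [19, Theorem 7.20]. Our converse starts from a duality for moment constraints of the kind studied in [13].

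Section 2 fixes the learning problem. Section 3 presents the assumption on the process and the complexity measure. Section 4 contains the oracle inequality and its converse, Section 5 gives applications, and Section 6 concludes. Proofs are in the Appendix.

## 2 Basics of Learning Theory

Let $X$ be a measurable space, $Y\subset\mathbb R$ be closed and $Z:=X\times Y$. We observe the first $n$ terms of a stationary $Z$-valued process $(Z_i)_{i\ge1}$ on $(\Omega,\mathcal A,\mu)$. Its marginal is $P$, and the empirical measure is $D_n$. We write $\nu h:=\int h\,d\nu$ and $T_a(t):=\max\{-a,\min\{t,a\}\}$, and $\mathrm{KL}$ denotes the Kullback–Leibler divergence.

For a measurable loss $L:X\times Y\times\mathbb R\to[0,\infty)$ put $L\circ f(x,y):=L(x,y,f(x))$ and $\mathcal R_{L,\nu}(f):=\nu(L\circ f)$. The Bayes risk $\mathcal R^*_{L,P}$ is the infimum of $\mathcal R_{L,P}$ over all measurable functions.

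**Assumption 1.** There is an $M>0$ such that $L(x,y,T_M(t))\le \min\{1,L(x,y,t)\}$ for all $x,y,t$.

We write $\widehat f:=T_M\circ f$ for the clipped function. We call $L$ *Lipschitz* if $|L(x,y,t)-L(x,y,t')|\le|t-t'|$ for $t,t'\in[-M,M]$. After scaling, the hinge loss has both properties, and so do the least squares and pinball losses for bounded $Y$.

**Definition 1** ([9, 19]). Let $\mathcal F$ be a set of measurable functions $X\to\mathbb R$, let $\Upsilon:\mathcal F\to[0,\infty)$ and $\delta\ge0$. A learning method $D\mapsto f_D\in\mathcal F$ is a $\delta$-approximate clipped regularized ERM ($\delta$-CR-ERM) if
$$\Upsilon(f_D)+\mathcal R_{L,D_n}(\widehat f_D)\le\inf_{f\in\mathcal F}\big(\Upsilon(f)+\mathcal R_{L,D_n}(f)\big)+\delta. \tag{1}$$

We assume that the Bayes risk is attained by some $f^*$, which we may take to be clipped. Set
$$h_f:=L\circ\widehat f-L\circ f^*,\qquad \Gamma(f):=\Upsilon(f)+Ph_f,\qquad \Gamma_n(f):=\Upsilon(f)+D_nh_f .$$
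Thus $|h_f|\le1$, and $\Gamma(f)$ is the regularized excess risk. As in [9], we assume that there are $V\ge1$ and $\vartheta\in[0,1]$ with
$$Ph_f^2\le V(Ph_f)^\vartheta,\qquad f\in\mathcal F. \tag{2}$$

Probability statements mean that the assertion holds on a measurable event of the stated probability. In statements about $\mathbb E\,\Gamma(f_D)$ we assume that $\Gamma(f_D)$ is measurable.

## 3 A Bernstein-type Inequality and Its Complexity Measure

### 3.1 The Assumption on the Process

**Assumption 2** ([9]). There are constants $n_0,C,c_\sigma,c_B$ and numbers $n_{\rm eff}=n_{\rm eff}(n)\in[1,n]$ such that, for all $n\ge n_0$, all $\varepsilon>0$ and all measurable $h$ with $Ph=0$, $Ph^2\le\sigma^2$ and $\|h\|_\infty\le B$,
$$\mu(D_nh\ge\varepsilon)\le C\exp\Big(-\frac{\varepsilon^2n_{\rm eff}}{c_\sigma\sigma^2+c_B\varepsilon B}\Big). \tag{3}$$

The following cases are collected in [9, Section 3.3].

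| Process | $n_{\rm eff}$ |
|---|---|
| i.i.d., or $\phi$-mixing with $\sum_k\sqrt{\phi(k)}<\infty$ | $n$ |
| $\alpha$-mixing with $\alpha(k)\le ce^{-bk^\gamma}$, $\gamma>0$ | $n^{\gamma/(\gamma+1)}$ |
| the same with $\gamma\ge1$ | $n/(\ln n)^2$ |

We require the constants to be independent of $h$. In the last row this needs a short argument. By [14, Theorem 2], the probability in (3) is at most
$$c_1\exp\Big(-\frac{c_2n\varepsilon^2}{v^2+B^2/n+\varepsilon B(\ln n)^2}\Big),\qquad v^2:=Ph^2+2\sum_{i\ge2}|\mathrm{cov}(h(Z_1),h(Z_i))|.$$
The $i$-th summand is at most $\min\{\sigma^2,4B^2\alpha(i-1)\}$, so $v^2\le c_3(\sigma^2\ln n+B^2/n)$. This gives (3) for $\varepsilon\ge B/n$ and $n\ge3$. For smaller $\varepsilon$, (3) is trivial once $C\ge e^{1/c_B}$.

For $\mathcal C$-mixing processes $n_0$ does depend on $h$. They are treated in Proposition 4.

From now on $n\ge n_0$ and
$$m:=n_{\rm eff}/\max\{1,c_\sigma,c_B\}.$$
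Then (3) implies, for all $\varepsilon,\tau>0$,
$$\mu(D_nh\ge\varepsilon)\le Ce^{-m\varepsilon^2/(\sigma^2+\varepsilon B)},\qquad \mu\Big(D_nh>\sigma\sqrt{\tau/m}+B\tau/m\Big)\le Ce^{-\tau}. \tag{4}$$

### 3.2 From Single Functions to Function Classes

In this section $\mathcal G$ is a class of measurable functions $Z\to[-1,1]$. A *dictionary of height* $a>0$ is a probability space $(\Theta,\pi)$ together with a jointly measurable family $u_\theta:Z\to[-a,a]$ satisfying $Pu_\theta=0$. We measure the cost of dominating each member of $\mathcal G$ by an average over one dictionary.

**Definition 2.** The *Bernstein complexity* $\mathfrak C_m(\mathcal G)$ is the infimum of all $s>0$ with the following property. There is a dictionary, of some height $a$, such that for every $g\in\mathcal G$ some probability measure $\rho$ on $\Theta$ satisfies
$$g-Pg\le s+\int u_\theta\,d\rho\ \text{ on }Z,\qquad \int Pu_\theta^2\,d\rho\le as,\qquad \mathrm{KL}(\rho\|\pi)\le\frac{ms}{a}. \tag{5}$$

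This quantity depends only on $\mathcal G$, $P$ and $m$. The dictionary $u_\theta=0$ shows $\mathfrak C_m\le2$. Moreover, $\mathfrak C_m\le\mathfrak C_{m/t}\le t\,\mathfrak C_m$ for $t\ge1$.

The next result is our substitute for Talagrand's inequality. The height $a$, which may be arbitrarily large, does not appear in it.

**Proposition 1.** *Let Assumption 2 hold, let $Pg^2\le\sigma^2$ on $\mathcal G$, and let $s>\mathfrak C_m(\mathcal G)$ and $\tau>0$. With probability at least $1-(1+C)e^{-\tau}$,*
$$\sup_{g\in\mathcal G}(D_ng-Pg)\le35s+41\sigma\sqrt{\tau/m}+320\,\tau/m .$$

### 3.3 Instantiation to Various Function Classes

**Definition 3.** The *randomized bracketing entropy* $\mathcal K(\mathcal G,\varepsilon)$ is the infimum of all $I\ge 0$ with the following property. There are a probability space $(\Theta,\pi)$ and jointly measurable functions $c_\theta:Z\to\mathbb R$, $w_\theta:Z\to[0,\infty)$ such that for every $g\in\mathcal G$ some $\rho$ with $\mathrm{KL}(\rho\|\pi)\le I$ satisfies
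$$\int P(c_\theta-g)^2d\rho\le\varepsilon^2,\qquad\int Pw_\theta^2\,d\rho\le\varepsilon^2,\qquad \inf_{z\in Z}\rho\big\{\theta:|c_\theta(z)-g(z)|\le w_\theta(z)\big\}\ge\tfrac12 .$$

We use the same definition for unbounded classes, and we regard functions on $X$ as functions on $Z$. Take $\pi$ uniform and $\rho$ a point mass. This shows that $\mathcal K(\mathcal G,\varepsilon)$ is at most the covering entropy $\ln\mathcal N(\mathcal G,\|\cdot\|_\infty,\varepsilon)$, and at most the $L_2(P)$-bracketing entropy.

**Proposition 2.** *If $Pg^2\le\sigma^2$ on $\mathcal G$ and $0<\varepsilon\le\sigma$, then*
$$\mathfrak C_m(\mathcal G)\le48\varepsilon+\frac{90}{\sqrt m}\int_\varepsilon^{2\sigma}\sqrt{\mathcal K(\mathcal G,t)}\,dt+\frac{21\,\mathcal K(\mathcal G,2\sigma)}m .$$

For deterministic brackets, a maximal inequality of this form is classical [16]. The gain from randomization appears for kernel classes.

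**Proposition 3.** *Let $H$ be a separable RKHS with unit ball $B_H$ and a measurable kernel $k$ satisfying $\int k(x,x)\,dP_X<\infty$. Let $(\kappa_i)$ be the eigenvalues of its integral operator on $L_2(P_X)$. For all $R,\varepsilon>0$,*
$$\mathcal K(RB_H,\varepsilon)\le\frac12\sum_i\ln\Big(1+\frac{R^2\kappa_i}{\varepsilon^2}\Big).$$
*If $\kappa_i\le ai^{-1/p}$ with $p\in(0,1)$, the right-hand side is at most $c_p(aR^2/\varepsilon^2)^p$, where $c_p:=\frac12\int_0^\infty\ln(1+x^{-1/p})\,dx<\infty$.*

## 4 An Optimal Oracle Inequality

For $s>0$ define the sublevel sets and the shells
$$\mathcal F_s:=\{f\in\mathcal F:\Gamma(f)\le s\},\qquad\mathcal G_s:=\{-h_f:f\in\mathcal F_{2s}\setminus\mathcal F_s\}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 and the variance bound (2) hold. Let $\eta\in(0,1]$ and $r>0$ satisfy*
$$\mathfrak C_m(\mathcal G_s)\le\frac{\eta s}{500}\qquad\text{for all }s\ge r. \tag{6}$$
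*For $\tau\ge1$ and $f_0\in\mathcal F$ put*
$$\Delta(\tau):=\max\Big\{\frac{10^6V\tau}{\eta^2m},\Big(\frac{10^6V\tau}{\eta^2m}\Big)^{\frac1{2-\vartheta}}\Big\},\qquad A_0:=\Upsilon(f_0)+\mathcal R_{L,P}(f_0)-\mathcal R^*_{L,P}.$$

*(i) With probability at least $1-2(1+C)e^{-\tau}$,*
$$\Gamma_n(f)\ge(1-\eta/5)\,\Gamma(f)\quad\text{for all }f\in\mathcal F\text{ with }\Gamma(f)>r+\Delta(\tau). \tag{7}$$

*(ii) If $\|L\circ f_0\|_\infty\le B_0$, then every $\delta$-CR-ERM satisfies, with probability at least $1-(2+4C)e^{-\tau}$,*
$$\Upsilon(f_D)+\mathcal R_{L,P}(\widehat f_D)-\mathcal R^*_{L,P}\le(1+\eta)(A_0+\delta)+r+\Delta(\tau)+\frac{3B_0\tau}{\eta m}. \tag{8}$$

*(iii) Without any bound on $L\circ f_0$, every $\delta$-CR-ERM satisfies*
$$\mathbb E\big[\Upsilon(f_D)+\mathcal R_{L,P}(\widehat f_D)-\mathcal R^*_{L,P}\big]\le(1+\eta)(A_0+\delta)+r+2(1+C)\Delta(1). \tag{9}$$

The numerical constants have not been optimized. The theorem needs neither continuity of the loss nor precompactness of $\mathcal F$. Since $\mathfrak C_m\le2$, condition (6) only has to be checked for $s\le1000/\eta$.

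Let us compare it with [9, Theorem 1], where $L$ is Lipschitz. In that case we may replace $c_\theta$ by $L\circ f^*-L\circ\widehat{c_\theta}$ in Definition 3, which gives
$$\mathcal K(\mathcal G_s,\varepsilon)\le\mathcal K(\mathcal F_{2s},\varepsilon). \tag{10}$$
Also, $Pg^2\le2Vs^\vartheta$ on $\mathcal G_s$ by (2). The hypothesis of [9] is $\ln\mathcal N(\mathcal F_s,\|\cdot\|_\infty,\varepsilon)\le\varphi(\varepsilon)s^p$ with $p\le1$. Bound the integrand in Proposition 2 by its value at $\varepsilon$. Then (6) holds with $\eta=1$ as soon as
$$r\ge K\varepsilon\qquad\text{and}\qquad r^{2-\vartheta}\ge KV\varphi(\varepsilon)r^p/m$$
for a universal $K$. Up to constants, (8) is then the inequality of [9]. Using the whole integral gives more.

**Corollary 1.** *Let $L$ be Lipschitz. Suppose that, for some $p\in(0,1)$, $q\in[0,1]$ and $\Lambda>0$,*
$$\mathcal K(\mathcal F_s,\varepsilon)\le\Lambda s^q\varepsilon^{-2p},\qquad s,\varepsilon>0 .$$
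*Then (6) holds with $r=K(\Lambda/m)^{1/(2-q-\vartheta+\vartheta p)}$, where $K$ depends only on $p,V,\eta$.*

If the same bound holds for supremum norm covering numbers, the theorem of [9] gives the smaller exponent $1/(2-q-\vartheta+2p)$.

We now turn to optimality. Call a stationary process with marginal $P$ *standard* if it satisfies Assumption 2 with $n_0=C=1$, $c_\sigma=12$, $c_B=4$ and $n_{\rm eff}(N)=N$ for every sample size $N$.

**Theorem 2.** *Let $Z$ be finite, $P$ be any distribution on $Z$, and $n\ge1$.*

*(i) For every nonempty class $\mathcal G$ of functions $Z\to[-1,1]$ there is a standard process with*
$$\mathbb E\sup_{g\in\mathcal G}(D_ng-Pg)_+\ge\mathfrak C_n(\mathcal G)/28 .$$

*(ii) Let Assumption 1 and (2) hold. Let $\eta\in(0,1]$ and $s>0$ satisfy $\min\{s,s^{2-\vartheta}\}\ge V/(\eta^2n)$ and $\mathfrak C_n(\mathcal G_s)\ge112\,\eta s$. Then there is a standard process for which, with probability at least a universal constant $p_0>0$, some $f\in\mathcal F$ satisfies $s<\Gamma(f)\le 2s$ and $\Gamma_n(f)<(1-\eta)\Gamma(f)$.*

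No constant here depends on $|Z|$. By (i) and Proposition 1, $\mathfrak C_n(\mathcal G)$ is the largest expected uniform deviation that Assumption 2 permits, up to constants and the single-function term $\sigma/\sqrt n+1/n$. By (ii), condition (6) is also necessary for (7), up to constants.

For $\eta=1$ this affects the learning method directly. If $\mathcal F$ is finite, minimize $\Gamma_n$ over $\mathcal F_{2s}\setminus\mathcal F_s$ together with an unpenalized $f^*$. This CR-ERM has $A_0=0$ for $f_0=f^*$, and yet $\Gamma(f_D)>s$ with probability at least $p_0$.

Theorem 2 is a worst-case statement, and the process depends on $n$ and on the class. Additional knowledge about a particular process may give better bounds.

Finally we treat processes for which (3) holds only for regular functions. Let $\|\cdot\|$ be a seminorm such that $\|\Phi(h_1,\dots,h_k)\|\le\sum_il_i\|h_i\|$ whenever $\Phi$ is $l_i$-Lipschitz in its $i$-th argument. The Lipschitz, Hölder and variation seminorms are examples.

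**Proposition 4.** *Suppose that (3) is only known for $h$ with $\|h\|\le S_nB$. Modify Definition 2 by requiring that $\Theta$ be finite and that $\int\|u_\theta\|\,d\rho\le S_ns$.*

*(a) Theorem 1 remains true if $2(\|h_{f_0}\|+\|L\circ f_0-L\circ\widehat f_0\|)/S_n$ is added to the bounds (8) and (9).*

*(b) Proposition 2 remains true if $\mathcal K(\mathcal G,t)$ is replaced by $\ln\mathcal N(\mathcal G,\|\cdot\|_\infty,t)$, with nets contained in $\mathcal G$, and $4\log_2(2\sigma/\varepsilon)\sup_{g\in\mathcal G}\|g\|/S_n$ is added to the bound.*

For $\mathcal C$-mixing processes with rate $ce^{-bk^\gamma}$, the inequality of [10], as quoted in [9, Section 3.3.6], gives this hypothesis for large $n$. There $n_{\rm eff}=n/(\ln n)^{2/\gamma}$ and $S_n=(n^2/(808c)-1)/3$.

## 5 Applications to Statistical Learning

In this section $K$ denotes constants that do not depend on $n$ or $\lambda$. For a convex loss, the SVM $f_{D,\lambda}$ minimizes $\lambda\|f\|_H^2+\mathcal R_{L,D_n}(f)$ over $H$, so it is a CR-ERM with $\delta=0$. Its approximation error function is
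$$A(\lambda):=\inf_{f\in H}\big(\lambda\|f\|_H^2+\mathcal R_{L,P}(f)-\mathcal R_{L,P}^*\big).$$

**Example 1 (Generic Kernels).** Let Assumptions 1 and 2 and (2) hold for a convex Lipschitz loss, and let $H$ be as in Proposition 3. For some $p\in(0,1)$ assume
$$\kappa_i\le ai^{-1/p}\ \ (i\ge1)\qquad\text{or}\qquad\ln\mathcal N(B_H,\|\cdot\|_\infty,\varepsilon)\le a\varepsilon^{-2p}\ \ (\varepsilon>0). \tag{11}$$
Since $\mathcal F_s\subset\sqrt{s/\lambda}\,B_H$, Corollary 1 applies with $q=p$ and $\Lambda=K\lambda^{-p}$. Hence
$$\mathbb E\,\mathcal R_{L,P}(\widehat f_{D,\lambda})-\mathcal R^*_{L,P}\le(1+\eta)A(\lambda)+K(\lambda^pn_{\rm eff})^{-\frac1{2-p-\vartheta+\vartheta p}}+Kn_{\rm eff}^{-\frac1{2-\vartheta}} .$$
If $A(\lambda)\le c\lambda^\beta$ with $\beta\in(0,1]$, the choice $\lambda=n_{\rm eff}^{-\varrho/\beta}$ gives the rate $n_{\rm eff}^{-\varrho}$, where
$$\varrho=\frac{\beta}{\beta(2-p-\vartheta+\vartheta p)+p}. \tag{12}$$

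The stochastic terms here and in (8) are those of the i.i.d. oracle inequality [19, Theorem 7.23], with $n_{\rm eff}$ in place of $n$. The example covers the hinge loss under Tsybakov's noise condition [19, Theorem 8.24] and the pinball loss under the conditions of [21, Theorem 2.8]. Neither loss is accessible to [4, 23, 25].

**Example 2 (LS-SVMs and Smooth Kernels).** For $Y=[-1,1]$ and $L=(y-t)^2/4$, (2) holds with $\vartheta=1$ and $V=4$. The rate in expectation is therefore
$$n_{\rm eff}^{-\beta/(\beta+p)}\qquad\text{for all }\beta\in(0,1],\ p\in(0,1). \tag{13}$$
For a bounded kernel and $\lambda\le1$, the minimizer $f_0$ in $A(\lambda)$ admits $B_0=K\lambda^{\beta-1}$. Then (8), with $\lambda=n_{\rm eff}^{-\min\{1,1/(\beta+p)\}}$, gives the exponent $\min\{\beta,\beta/(\beta+p)\}$ with exponential tails. The exponent in [9] is $\min\{\beta,\beta/(\beta+p\beta+p)\}$, and it requires the second condition in (11).

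Now take the setting of [9, Example 3], where $H$ is a Sobolev space of order $\ell>d/2$ and $f^*$ has smoothness $t\le\ell$. Then $p=d/(2\ell)$, $\beta=t/\ell$ and $B_0=K\lambda^{(\beta-1)p}$. Both (8) and (9) give
$$n_{\rm eff}^{-\frac{2t}{2t+d}}\qquad\text{instead of}\qquad n_{\rm eff}^{-\frac{2t}{2t+d+dt/\ell}} .$$

The new exponent is minimax optimal already for i.i.d. data [22]. For $\alpha$-mixing with $\gamma\ge1$, (13) reads $(n/(\ln n)^2)^{-\beta/(\beta+p)}$, and it allows $f^*\notin H$. Within their more special settings, [23, 25] can avoid much of the loss from $n$ to $n_{\rm eff}$. We do not attempt this.

The exponent $\min\{\beta,\beta/(\beta+p)\}$ also holds for geometrically $\mathcal C$-mixing processes with the Lipschitz seminorm. For this, assume the second condition in (11), that $f^*$ is Lipschitz, and that $\|f\|_\infty+\|f\|\le K\|f\|_H$. With $\varepsilon=n^{-2}$ and $1/n\le\lambda\le1$, all additional terms in Proposition 4 are $O(1/n)$.

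Next we show that Example 1 cannot be obtained from covering or bracketing numbers.

**Example 3 (Randomized versus Classical Brackets).** Let $X$ be the disjoint union of the cubes $\{-1,1\}^d$, $d=1,2,4,\dots$. Let $P_X$ be uniform on each cube, with total mass $\omega_d$ proportional to $d^{1-1/p}$. Put $k(x,x')=\langle x,x'\rangle/d$ within a cube and $k=0$ across cubes. The eigenvalue $\omega_d/d$ has multiplicity $d$, so $\kappa_i\le Ki^{-1/p}$ and $\mathcal K(B_H,\varepsilon)\le K\varepsilon^{-2p}$.

The ball $B_H$ contains all functions $k(x',\cdot)$, so it is not precompact in the supremum norm. Suppose that at most $e^{d/8}$ brackets cover $B_H$. One of them, $[l,u]$, contains $k(x',\cdot)$ for all $x'$ in a subset $S$ of the $d$-cube of relative size at least $e^{-d/8}$. By the bounded differences inequality, the mean Hamming distance to $S$ is at most $d/4$. So on this cube $u$ has mean at least $1/2$, while $l$ has mean at most $0$. Hence $P(u-l)^2\ge\omega_d/4$. The classical bracketing entropy is thus at least of order $\varepsilon^{-2p/(1-p)}$.

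Our last example shows that i.i.d. bounds do not carry over automatically. It combines pairwise independent sampling [6] with a standard source of examples in VC theory, the lines of a finite plane [1].

**Example 4 (Failure of VC Bounds).** Fix $n$ and a prime $q\ge ne^{2n}$. Let $P_X$ be uniform on $X=\mathbb F_q^2$, let $Y=\{1\}$ and $L=(y-t)^2/4$. Let $\nu$ be the uniform distribution on a random non-vertical line. The $q$ points of this line are pairwise independent. Hence, for $|h|\le1$, the variable $\xi:=\nu h-Ph$ satisfies $\mathbb E\xi=0$, $\mathbb E\xi^2\le Ph^2/q$ and $|\xi|\le2$. Therefore
$$\mathbb Ee^{n\xi}\le1+n^2e^{2n}Ph^2/q\le e^{nPh^2}.$$
Lemma 2 in the Appendix now gives a standard process whose first $n$ inputs lie on two lines.

Let $\mathcal F$ consist of the constants $0$ and $0.9$ and the indicators of unions of two lines. These unions are zero sets of quadratic polynomials, so their VC dimension is at most $6$. The Rademacher averages of $\mathcal F$ are thus $O(n^{-1/2})$ on every sample. Nevertheless, every ERM selects an indicator and has excess risk above $1/5$, whereas the constant $0.9$ has excess risk $1/400$.

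## 6 Conclusions

We determined, up to universal constants, the uniform deviation bounds that follow from a Bernstein-type inequality for single functions, and derived the corresponding oracle inequality for regularized ERM. The governing complexity can be much larger than the Rademacher complexity. For kernel classes with polynomial eigenvalue decay it nevertheless yields the i.i.d. learning rates, with the effective number of observations in place of the sample size.

## Appendix

We first turn (4) into a bound for averages over a dictionary. Averaging independent draws reduces the height of the dictionary, which gives Proposition 1, and Theorem 1 follows by peeling. Proposition 2 builds a dictionary from a chain of random brackets. Theorem 2 obtains one by duality. We often use $(t-c)_+\le t^2/(4c)$ for $c>0$.

### Proof of Proposition 1 in Section 3

**Lemma 1.** *Fix a dictionary of height $a$. With probability at least $1-(1+C)e^{-\tau}$, all $\rho$ satisfy*
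$$\int D_nu_\theta\,d\rho\le\frac1a\int Pu_\theta^2\,d\rho+\frac{4a}m\big(\mathrm{KL}(\rho\|\pi)+\tau\big).$$

*Proof.* Let $\xi_\theta:=\frac m{4a}(D_nu_\theta-Pu_\theta^2/a)$ and $t>0$. For $\varepsilon:=Pu_\theta^2/a+4at/m$ we have $Pu_\theta^2\le\varepsilon a$. So (4) gives $\mu(\xi_\theta\ge t)\le Ce^{-m\varepsilon/(2a)}\le Ce^{-2t}$, and hence $\mathbb Ee^{\xi_\theta}\le1+C$. By Fubini's theorem and Markov's inequality, $\int e^{\xi_\theta}d\pi\le e^\tau$ with the stated probability. The Donsker–Varadhan inequality $\int\xi_\theta\,d\rho\le\mathrm{KL}(\rho\|\pi)+\ln\int e^{\xi_\theta}d\pi$ finishes the proof. ∎

For Proposition 1 we may assume $s\le2$. Take a dictionary satisfying (5) and let $b_0:=8+\sigma\sqrt{m/\tau}$. If $a\le b_0$, Lemma 1 bounds the supremum by $6s+4b_0\tau/m$, which suffices. So let $a>b_0$, and put $k:=\lfloor a/b_0\rfloor$ and $b:=a/k\in[b_0,2b_0]$.

**Reducing the Height.** On $(\Theta^k,\pi^{\otimes k})$ define
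$$S:=\frac1k\sum_{i=1}^ku_{\theta_i},\qquad N:=\frac1{a^2}\sum_{i=1}^ku_{\theta_i}^2,\qquad U:=T_b(S)+3b\min\{N,1\}.$$
Since $-b\le U\le4b$, the functions $U-PU$ form a dictionary of height $5b$.

Fix $g$ and its measure $\rho$, and let $E$ denote integration with respect to $\rho^{\otimes k}$. Put
$$\gamma:=g-Pg-s,\qquad\bar u:=\int u_\theta\,d\rho,\qquad v:=\frac1a\int u_\theta^2\,d\rho,\qquad\zeta:=S-\bar u .$$
Then $Pv\le s$ and $P(\bar u-\gamma)=s$. Pointwise on $Z$ we have
$$|\gamma|\le b/2,\qquad \gamma\le\bar u,\qquad E\zeta=0,\qquad E\zeta^2\le bv,\qquad EN=v/b.$$

**Domination in Mean.** We have
$$T_b(S)\ge T_b(\gamma+\zeta)\ge\gamma+\zeta-(\zeta-b/2)_+\ge\gamma+\zeta-\zeta^2/(2b),$$
and also $T_b(S)\ge\gamma-3b/2$. Thus $ET_b(S)\ge\gamma-\frac32\min\{v,b\}$. On the other hand, $\min\{N,1\}\ge1-\prod_i(1-u_{\theta_i}^2/a^2)$, so
$$E\min\{N,1\}\ge1-e^{-v/b}\ge\tfrac12\min\{v/b,1\}.$$
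Together these give $EU\ge\gamma$ on $Z$.

**Estimating the Moments.** Since $\bar u\ge-b/2$, we have $T_b(S)\le S+(-\zeta-b/2)_+\le S+\zeta^2/(2b)$. Hence $EU\le\bar u+\frac72v$ and $EPU\le\frac72s$. Moreover,
$$|U|\le|\gamma|+\min\{\bar u-\gamma,b\}+|\zeta|+3b\min\{N,1\}.$$
Therefore $U^2\le4(\gamma^2+b(\bar u-\gamma)+\zeta^2+9b^2N)$. With $P\gamma^2\le\sigma^2+bs$ we get $EPU^2\le4\sigma^2+48bs$.

**Conclusion.** Apply Lemma 1 to the new dictionary. Simultaneously for all $g$,
$$D_ng-Pg\le s+EPU+ED_n(U-PU)\le\frac92s+\frac{4\sigma^2+48bs}{5b}+\frac{20b}m\Big(\frac{kms}a+\tau\Big).$$
This is at most $35s+\sigma^2/b_0+40b_0\tau/m$, and the assertion follows. ∎

### Proof of Theorem 1 in Section 4

Let $R:=r+\Delta(\tau)$, so that $V\tau/m\le10^{-6}\eta^2\min\{R,R^{2-\vartheta}\}$.

**Peeling.** For $j\ge0$ put $s_j:=2^jR$, $\sigma_j^2:=2Vs_j^\vartheta$ and $\tau_j:=\tau+j\le2^j\tau$. Then
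$$\sigma_j^2\tau_j/m\le2\cdot10^{-6}\eta^2s_j^2,\qquad\tau_j/m\le10^{-6}\eta s_j.$$
Apply Proposition 1 to $\mathcal G_{s_j}$ with $s=\eta s_j/420$ and $\tau_j$. Outside an event of probability $(1+C)e^{-\tau-j}$, all $f$ with $s_j<\Gamma(f)\le2s_j$ satisfy
$$\Gamma(f)-\Gamma_n(f)\le\Big(\frac{35}{420}+\frac{41\sqrt2}{10^3}+\frac{320}{10^6}\Big)\eta s_j\le\frac\eta5\Gamma(f). \tag{14}$$
Summing the error probabilities proves (i).

**Estimating the Oracle Term.** By (2) and (4), with probability at least $1-Ce^{-\tau}$,
$$\Gamma_n(f_0)-\Gamma(f_0)\le10^{-3}\eta\,\Gamma(f_0)^{\vartheta/2}R^{1-\vartheta/2}+\frac{2\tau}m\le\frac\eta4\Gamma(f_0)+\frac R2 .$$
Let $d_0:=L\circ f_0-L\circ\widehat f_0\ge0$, so that $A_0=\Gamma(f_0)+Pd_0$. By (1),
$$\Gamma_n(f_D)\le\Gamma_n(f_0)+D_nd_0+\delta.$$
On the event (7), either $\Gamma(f_D)\le R$ or $\Gamma(f_D)\le(1+\eta/4)\Gamma_n(f_D)$. Since $(1+\eta/4)^2\le1+\eta$, we obtain with probability at least $1-(2+3C)e^{-\tau}$ that
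$$\Gamma(f_D)\le(1+\eta)(\Gamma(f_0)+\delta)+(1+\eta/4)D_nd_0+r+\Delta(\tau). \tag{15}$$

**The Bound in Probability.** If $d_0\le B_0$, then $Pd_0^2\le B_0Pd_0$. By (4), with probability at least $1-Ce^{-\tau}$,
$$D_nd_0\le Pd_0+\sqrt{\frac{B_0\tau Pd_0}m}+\frac{B_0\tau}m\le\Big(1+\frac\eta4\Big)Pd_0+\frac{2B_0\tau}{\eta m}.$$
Inserting this into (15) gives (ii).

**The Bound in Expectation.** Let $\Xi:=\Gamma(f_D)-(1+\eta)(\Gamma(f_0)+D_nd_0+\delta)-r$. Since $\Delta(\tau)\le\tau\Delta(1)$, (15) gives $\mu(\Xi>\tau\Delta(1))\le(2+3C)e^{-\tau}$ for all $\tau\ge1$. Thus $\mathbb E\,\Xi_+\le2(1+C)\Delta(1)$. Stationarity gives $\mathbb ED_nd_0=Pd_0$, and (iii) follows. ∎

### Proof of Proposition 2 in Section 3

**Choosing the Scales.** Let $\varepsilon_j:=2^{2-j}\sigma$, and let $J\ge1$ be the largest integer with $\varepsilon_{J+1}\ge\varepsilon$. Then $\varepsilon_J\le4\varepsilon$. We may assume that the integral is finite. Fix $\iota>0$ and, for $1\le j\le J$, put
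$$I_j:=\mathcal K(\mathcal G,\varepsilon_j)+\iota,\qquad t_j:=\varepsilon_j\sqrt{I_j/m},\qquad\Sigma:=\sum_{j=1}^Jt_j .$$
The truncation levels are
$$a_1:=\max\{1,\varepsilon_1\sqrt{m/I_1}\},\qquad a_j:=\varepsilon_j\sqrt{m/I_j}\quad(2\le j\le J),\qquad a_{J+1}:=0.$$
Since $I_j$ is nondecreasing, $a_{j+1}\le a_j/2$. Also $\varepsilon_j^2/a_j\le t_j$ and $\sum_ja_jI_j/m\le\Sigma+I_1/m$.

For each $j$ take a system $(\Theta_j,\pi_j)$ as in Definition 3, with accuracy $\varepsilon_j$ and cost $I_j$. Fix $g$ and its measures $\rho_j$. Let $(c_j,w_j)$ and $(c_j',w_j')$ be drawn from $\rho_j$, all independently, and let $E$ denote the expectation over these draws. Put $c_0:=0$, let $\Theta_0$ be a single point, and define
$$e_j:=g-c_j,\qquad d_j:=c_j-c_{j-1},\qquad W_j:=|c_j-c_j'|+w_j' .$$
Both $EPd_j^2$ and $EPW_j^2$ are at most $9\varepsilon_j^2$.

**Main Decomposition.** Since $T_{a_1}(e_0)=g$ and $e_{j-1}=d_j+e_j$,
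$$g=\sum_{j=1}^J\Phi_j,\qquad\Phi_j:=T_{a_j}(d_j+e_j)-T_{a_{j+1}}(e_j).$$
Define the nondecreasing functions
$$\chi_j(t):=\min\{(t-a_j/2)_+,a_j\},\qquad\psi_j(t):=\min\{(t-a_{j+1})_+,2a_j\}.$$
Let $y:=T_{a_{j+1}}(e_j)$, so $|y|\le a_j/2$. Replacing $d_j+e_j$ by $d_j+y$ in $\Phi_j$ changes it by at most $\psi_j(|e_j|)$. The resulting number $T_{a_j}(d_j+y)-y$ is the projection of $d_j$ onto $[-a_j-y,a_j-y]$. Like $T_{a_j}(d_j)$, it lies between $T_{a_j/2}(d_j)$ and $T_{3a_j/2}(d_j)$. Hence
$$|\Phi_j-T_{a_j}(d_j)|\le\chi_j(|d_j|)+\psi_j(|e_j|).$$

**Removing the Dependence on $g$.** Fix $z$. The event $|c_j'(z)-g(z)|\le w_j'(z)$ has probability at least $1/2$ and is independent of $c_j$. On this event $|e_j(z)|\le W_j(z)$. Thus $E\psi_j(|e_j|)\le2E\psi_j(W_j)$ at every point. Put
$$R_j:=\chi_j(|d_j|)+2\psi_j(W_j),\qquad U_j:=T_{a_j}(d_j)+R_j .$$
The function $U_j$ is determined by a point of $\Theta_{j-1}\times\Theta_j\times\Theta_j$ and does not otherwise involve $g$. The last two estimates give
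$$E\Phi_j\le EU_j\le E\Phi_j+2ER_j\quad\text{on }Z.$$
Furthermore, $-a_j\le U_j\le6a_j$ and $|U_j|\le2|d_j|+2W_j$, so $EPU_j^2\le144\varepsilon_j^2$.

For $j<J$ we have
$$EPR_j\le\frac{9\varepsilon_j^2}{2a_j}+\frac{9\varepsilon_j^2}{2a_{j+1}}\le\frac92t_j+18t_{j+1},$$
while $\psi_J(t)\le t$ gives $EPR_J\le\frac92t_J+6\varepsilon_J$. Summing over $j$, we find
$$g-Pg\le\sum_{j=1}^JE(U_j-PU_j)+45\Sigma+12\varepsilon_J\quad\text{on }Z.$$

**Merging the Scales.** Let $a:=7\sum_ja_j$ and $q_j:=7a_j/a$. Let $\Theta$ be the disjoint union of the spaces $\Theta_{j-1}\times\Theta_j\times\Theta_j$. On the $j$-th part put $u:=(U_j-PU_j)/q_j$. Let $\pi$ and $\rho$ give this part mass $q_j$, distributed according to the products of the corresponding $\pi_i$ and $\rho_i$, respectively. This is a dictionary of height $a$ with $\int u\,d\rho=\sum_jE(U_j-PU_j)$. Moreover,
$$\int Pu^2d\rho\le\sum_j\frac{144\varepsilon_j^2}{q_j}\le21a\Sigma,\qquad\frac am\mathrm{KL}(\rho\|\pi)\le\frac am\sum_j3q_jI_j\le21\Big(\Sigma+\frac{I_1}m\Big).$$
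So (5) holds with $s=45\Sigma+12\varepsilon_J+21I_1/m$. Finally, let $\iota\to0$ and use
$$\sum_{j=1}^J\varepsilon_j\sqrt{\mathcal K(\mathcal G,\varepsilon_j)}\le2\int_\varepsilon^{2\sigma}\sqrt{\mathcal K(\mathcal G,t)}\,dt .\qquad∎$$

### Proof of Proposition 3 in Section 3

The covariance operator on $H$ has finite trace and the same nonzero eigenvalues as the integral operator. Choose an orthonormal basis $(e_i)$ of $H$ consisting of its eigenvectors, so that $Pe_i^2=\kappa_i$, with zero eigenvalues included. Put
$$t:=\frac{\varepsilon^2}{R^2},\qquad N:=\sum_i\frac{\kappa_i}{\kappa_i+t},\qquad v:=\frac{R^2}N,\qquad v_i:=\frac{vt}{\kappa_i+t}.$$
If $N=0$, use an arbitrarily large $v$ instead.

Let $\pi$ be the product of centered Gaussian laws of variance $v$. For $f=\sum_if_ie_i\in RB_H$, let $\rho$ be the product of Gaussian laws with means $f_i$ and variances $v_i$. Define $c_\theta(x):=\sum_i\theta_ie_i(x)$ where the series converges, and $c_\theta(x):=0$ otherwise. Let $w(x)^2:=\sum_iv_ie_i(x)^2\le vk(x,x)$.

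For every $x$, the variable $c_\theta(x)$ is Gaussian under $\rho$, with mean $f(x)$ and variance $w(x)^2$. Hence $|c_\theta(x)-f(x)|\le w(x)$ with probability above $1/2$, and
$$\int P(c_\theta-f)^2d\rho=Pw^2=vtN\le\varepsilon^2.$$
Finally,
$$2\,\mathrm{KL}(\rho\|\pi)=\sum_i\Big(\frac{f_i^2}v+\frac{v_i}v-1-\ln\frac{v_i}v\Big)\le\frac{R^2}v-N+\sum_i\ln\Big(1+\frac{\kappa_i}t\Big).$$
This proves the first assertion. The second follows by comparing the sum with an integral. ∎

### Proof of Corollary 1 in Section 4

Let $\omega:=2-q-\vartheta+\vartheta p\ge p$ and $x:=\Lambda s^{-\omega}/m$. Use (10) and Proposition 2 with $\sigma^2=2Vs^\vartheta$ and $\varepsilon\to0$. This gives
$$\mathfrak C_m(\mathcal G_s)\le K'(\sqrt x+xs^{1-\vartheta})\,s,\qquad K'=K'(p,V).$$
For $r\le s\le1000/\eta$ and $K\ge1$ we have $x\le K^{-p}$. So (6) holds once $K$ is large enough. ∎

### Proof of Theorem 2 in Section 4

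Let $\mathcal M$ be the simplex of probability measures on the finite set $Z$. For $h\in[-1,1]^Z$ and $\nu\in\mathcal M$ put
$$e_h(\nu):=\exp\big(n(\nu h-Ph-Ph^2)\big).$$
Call a distribution $Q$ on $\mathcal M$ *feasible* if $\mathbb E_Qe_h\le1$ for all such $h$. The point mass at $P$ is feasible.

**Lemma 2.** *Let $Q$ be feasible. Concatenate independent blocks, each consisting of $n$ conditionally i.i.d. draws from a fresh $\nu\sim Q$. Discard the first $J$ terms, where $J$ is independent and uniform on $\{0,\dots,n-1\}$. The resulting process is standard.*

*Proof.* The uniform shift makes the process stationary. Apply Jensen's inequality to $e_{th}$ and let $t\to0$ from both sides. This shows $\mathbb E_Q\nu=P$, so the marginal is $P$.

Let $Ph=0$, $|h|\le1/2$ and $v:=e^h-1\in[-1,1]$. Then $v+v^2=e^{2h}-e^h\le h+3h^2$. For $\ell\le n$ observations from one block, feasibility and the concavity of $x\mapsto x^{\ell/n}$ give
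$$\mathbb E_Q(\nu e^h)^\ell\le\mathbb E_Qe^{\ell\,\nu v}\le e^{\ell(Pv+Pv^2)}\le e^{3\ell Ph^2}.$$
Conditioning on $J$ and multiplying over blocks yields $\mathbb E\exp(\sum_{i\le N}h(Z_i))\le e^{3NPh^2}$ for every $N$. For a general $h$ as in Assumption 2, apply this to $th$ with $t=\varepsilon/(6\sigma^2+2B\varepsilon)$. Markov's inequality then gives the bound $\exp(-N\varepsilon^2/(12\sigma^2+4B\varepsilon))$. ∎

We use the following minimax theorem [8]. Suppose that a real function on the product of a compact convex set and a convex set is continuous and concave in the first variable and convex in the second. Then the maximum over the first variable commutes with the infimum over the second.

**Dualizing the Constraints.** The function $F(\nu):=\sup_{g\in\mathcal G}(\nu g-Pg)_+$ is continuous and convex on $\mathcal M$. For $\nu_t:=P+t(\nu-P)$ with $t\in[0,1]$ we have $F(\nu_t)=tF(\nu)$. The feasible set is weakly compact, so some feasible $Q^*$ maximizes $\mathbb E_QF$. Fix $d>\mathbb E_{Q^*}F$.

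Apply the minimax theorem to
$$(Q,\Pi)\mapsto\mathbb E_QF-\int(\mathbb E_Qe_h-1)\,d\Pi(h).$$
Here $Q$ ranges over all distributions on $\mathcal M$, and $\Pi$ over the finitely supported nonnegative measures on $[-1,1]^Z$. The max-inf equals $\mathbb E_{Q^*}F$. So there is a $\Pi=b\pi$, with $\pi$ a probability measure, such that
$$F\le d+b(W-1)\ \text{ on }\mathcal M,\qquad W:=\int e_h\,d\pi(h). \tag{16}$$
Adding mass to $\Pi$ at $h=0$ leaves the right-hand side unchanged. We may therefore assume $b\ge2d$. Since $F\ge0$, it follows that $W\ge1-d/b\ge1/2$.

**Passing to the Logarithm.** We claim that
$$F\le7d+3b\ln W\quad\text{on }\mathcal M. \tag{17}$$
There are three cases.

- If $W(\nu)\le1$, then $F(\nu)\le d$ and $\ln W(\nu)\ge2(W(\nu)-1)\ge-2d/b$.
- If $1\le W(\nu)\le2$, use $W-1\le2\ln W$ in (16).
- If $W(\nu)>2$, then $W(P)\le1$ gives a $t\in(0,1)$ with $W(\nu_t)=2$. By (16), $tF(\nu)\le3b/2$. Convexity of $\ln W$ gives $\ln2\le t\ln W(\nu)$. Hence $F(\nu)\le3b\ln W(\nu)$.

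**Extracting the Dictionary.** Let $\lambda:=3nb$ and fix $g\in\mathcal G$. The Donsker–Varadhan formula states that
$$\ln W(\nu)=\max_\rho\Big\{n\int(\nu h-Ph-Ph^2)\,d\rho-\mathrm{KL}(\rho\|\pi)\Big\},$$
where $\rho$ ranges over the distributions on the finite support of $\pi$. By (17) and the minimax theorem, a single $\rho$ satisfies
$$\nu g-Pg\le7d+\lambda\int(\nu h-Ph-Ph^2)\,d\rho-\frac\lambda n\mathrm{KL}(\rho\|\pi)\qquad\text{for all }\nu\in\mathcal M.$$
Taking $\nu=P$ gives $\lambda\int Ph^2d\rho+\lambda\,\mathrm{KL}(\rho\|\pi)/n\le7d$. Taking point masses gives $g-Pg\le7d+\int u_h\,d\rho$ with $u_h:=\lambda(h-Ph)$. So (5) holds with $m=n$, $a=2\lambda$ and $s=14d$. Thus
$$\mathfrak C_n(\mathcal G)\le14\,\mathbb E_{Q^*}F.$$

**Proof of (i).** Apply Lemma 2 to $Q^*$. Given $J$, one block contains $\ell\ge n/2$ of the first $n$ observations. Given also the measure $\nu$ of this block, the conditional mean of $D_n$ is $\nu_{\ell/n}$. Jensen's inequality yields
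$$\mathbb EF(D_n)\ge\tfrac12\mathbb E_{Q^*}F\ge\mathfrak C_n(\mathcal G)/28.$$

**Proof of (ii).** Use the process from (i) for $\mathcal G=\mathcal G_s$, and let $c:=\mathfrak C_n(\mathcal G_s)$. Here $m=n/12$, so $\mathfrak C_m(\mathcal G_s)\le12c$. With $\sigma^2=2Vs^\vartheta$, the hypotheses give $\sigma/\sqrt n\le c$ and $1/n\le c$. Proposition 1 therefore shows $\mu(F(D_n)>Kc\tau)\le2e^{-\tau}$ for all $\tau\ge1$, with a universal $K$. Hence $\mathbb EF(D_n)^2\le K'c^2$ with a universal $K'$.

By (i) and the Paley–Zygmund inequality, $F(D_n)>c/56\ge2\eta s$ with probability at least a universal $p_0>0$. On this event, some $f$ with $s<\Gamma(f)\le2s$ satisfies $\Gamma(f)-\Gamma_n(f)>2\eta s\ge\eta\Gamma(f)$. ∎

### Proof of Proposition 4 in Section 4

If $\|h\|>S_nB$, then trivially $D_nh\le B\le\|h\|/S_n$. So the second inequality in (4) holds for all $h$ once $\|h\|/S_n$ is added to the threshold. This accounts for the terms involving $f_0$.

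In Lemma 1, set $\xi_\theta:=0$ whenever $\|u_\theta\|>S_na$. The lemma then holds with the additional term $\int\|u_\theta\|\,d\rho/S_n$. In the proof of Proposition 1, $U$ is $(7/k)$-Lipschitz in each $u_{\theta_i}\in[-a,a]$, so $E\|U\|\le7S_ns$. The constant $35$ becomes $42$, and (14) remains valid. This proves (a).

For (b), use nets in the proof of Proposition 2. Then $c_j=c_j'\in\mathcal G$ almost surely under $\rho$, and $W_j=\varepsilon_j$ is constant. Hence $\|U_j\|\le2\|d_j\|\le4\sup_g\|g\|$, and so $\int\|u\|\,d\rho\le4J\sup_g\|g\|$. Since $J\le\log_2(2\sigma/\varepsilon)$, the assertion follows. ∎
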